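# The number of outliers retained by least trimmed functional scores

Claude

*Autonomous unpublished manuscript*

## Summary

The least trimmed functional scores method selects about half of a sample of curves and treats it as clean. We determine how many outliers this subset contains when the errors are Gaussian and the fraction of mean-shift outliers stays below one half by a fixed margin. For any number of components, and any nonrandom projection whose score covariance has bounded condition number, the count is governed by one explicit quantity $\Lambda$. The subset is asymptotically clean if and only if $\Lambda\to0$. The count is bounded in probability if and only if $\Lambda$ is bounded, and is asymptotic to $\Lambda$ when $\Lambda$ diverges more slowly than the sample size. This corrects and sharpens the main theorem of Ren et al. (2017). With the true eigenfunctions and eigenvalues, no selection rule has an asymptotically larger worst-case probability of being clean, and we find the separation threshold, with its exact constant, in every dimension. Under further restrictions on the dimension and the shifts, the results extend to the usual iterative algorithm and to eigenfunctions estimated from the same data.

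*Some key words:* Clean subset; Functional principal component analysis; Least trimmed squares; Masking; Minimax selection; Poisson approximation.

## 1. Introduction

Many outlier detection procedures first select a subset of the data and then test every observation against estimates computed from it. Outliers left in the subset can mask others, so their number matters. We study this number for independent curves

$$X_i(t)=\mu_i(t)+\varepsilon_i(t)\qquad(t\in\mathcal T;\ i=1,\ldots,N),\tag{1}$$

where the errors are Gaussian and $\mu_i=\mu_0$ outside an unknown set $\mathcal O$ of $m$ outliers.

Ren et al. (2017) applied least trimmed squares (Rousseeuw, 1984) to $d$ standardized principal component scores, obtaining a subset $H_{\rm LTFS}$. Their Theorem 3 takes $d$ fixed and the outlying magnitudes bounded above and below. It first compares a given contaminated subset with a clean one. Under a further inequality between the two bounds, it concludes that the probability that $H_{\rm LTFS}$ includes $m_N$ outliers vanishes as $m_N\to\infty$. It does not say when the subset is clean, or whether another rule could do better. Moreover, if "includes $m_N$" means "at least $m_N$", as the authors' interpretation requires, the conclusion is false under those conditions; see §3.

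Later and related work leaves these questions open. Xu et al. (2026) extended the method to interval-valued curves and proved breakdown and descent properties. The classical asymptotic theory of trimming keeps the sampling distribution fixed and concerns the resulting estimators (Butler et al., 1993; Cuesta-Albertos & Fraiman, 2006). Berenguer-Rico et al. (2023) analysed the observations selected by univariate least trimmed squares, but their outliers lie outside the range of the good data and their subset size equals the number of good observations. The closest optimality results are those of Butucea et al. (2023), who studied recovery of the whole set of non-null observations when the null distribution is known. Here the centre is unknown, the two groups overlap, and only a clean half-sample is required.

We show that, for nonrandom and well-conditioned projections, $H_{\rm LTFS}$ retains nearly the same outliers as a fixed ball centred at the true mean, whenever that ball is expected to contain $o(N)$ of them. The bound is nonasymptotic, does not depend on $d$, and places no restriction on the sizes or directions of the shifts. It yields a necessary and sufficient condition for the conclusion of Ren et al. (2017), the limiting law of the count, and minimax optimality. The conditions and proofs are in the Appendix.

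## 2. Methods and properties

### 2·1. The number of retained outliers

Let $v_1,\ldots,v_d$ be orthonormal functions and $\lambda_1,\ldots,\lambda_d$ positive numbers, all nonrandom until §2·4. Put $Ax=(\lambda_k^{-1/2}\langle x,v_k\rangle)_{k\le d}$ and

$$Z_i=A(X_i-\mu_0)=\theta_i+\xi_i,\qquad \theta_i=A(\mu_i-\mu_0),\qquad \xi_i\sim N(0,\Sigma).$$

If the $(\lambda_k,v_k)$ are true eigenpairs of the error covariance, then $\Sigma=I_d$.

Write $\bar Z_H$ for the mean of the $Z_i$ over $H$. We take $H_{\rm LTFS}$ to be any subset of size $h$ that minimizes

$$S(H)=\sum_{i\in H}\|Z_i-\bar Z_H\|^2,\tag{2}$$

which does not involve $\mu_0$. Ren et al. (2017) minimize the sum of the $h$ smallest squared distances from $\bar Z_H$. That sum is at most $S(H)$ and equals $S(H')+h\|\bar Z_H-\bar Z_{H'}\|^2$, where $H'$ indexes the $h$ nearest points. A minimizer of (2) therefore minimizes their criterion and consists of $h$ points nearest to its own mean. For nonrandom $A$, distinct subsets almost surely have distinct means, so the definitions agree.

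Let $K(H)=|H\cap\mathcal O|$ and $n=N-m$. Define $R$ by ${\rm pr}(\|\xi_1\|^2\le R)=h/n$, and set

$$\mathcal B=\{i:\|Z_i\|^2\le R\},\qquad q_i={\rm pr}(i\in\mathcal B),\qquad \Lambda=\sum_{i\in\mathcal O}q_i,\qquad p=\frac{1+\Lambda}{N}.\tag{3}$$

Thus $K(\mathcal B)$ is a sum of independent Bernoulli variables and has mean $\Lambda$. When $\Sigma=I_d$, each $q_i$ is a noncentral chi-squared probability.

Conditions 1–3 require Gaussian errors, $m+\eta N\le h\le N-m-\eta N$, and a condition number of $\Sigma$ at most $\kappa$. The second requirement holds for large $N$ in the setting of Ren et al. (2017), where $h=[N/2]+1$ and $m/N\to\rho<1/2$.

**Theorem 1.** *Under Conditions 1–3 there are $c,C>0$, depending only on $\eta$ and $\kappa$, such that the following hold for $H=H_{\rm LTFS}$, for all $N$ and $d$ and all shifts.*

*(i) With probability at least $1-CN^{-c}$,*

$$|(H\triangle\mathcal B)\cap\mathcal O|\le Cp^c(1+\Lambda),\qquad |H\triangle\mathcal B|\le Cp^cN,\tag{4}$$

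*where $\triangle$ denotes symmetric difference.*

*(ii) We have ${\rm pr}\{K(H)<c\Lambda\}\le C\{(1+\Lambda)^{-1}+N^{-c}\}$.*

If $\Lambda$ is bounded, or grows like a small enough power of $N$, the first bound in (4) is eventually less than one. The two sets then contain exactly the same outliers.

**Corollary 1.** *Let $N\to\infty$ under Conditions 1–3, with $\eta$ and $\kappa$ fixed and all other quantities free to vary. Write $K=K(H_{\rm LTFS})$.*

*(i) We have ${\rm pr}(K\ge m_N)\to0$ for every sequence $m_N\to\infty$ if and only if $\Lambda=O(1)$.*

*(ii) We have ${\rm pr}(K=0)\to1$ if and only if $\Lambda\to0$.*

*(iii) If $\Lambda\to\Lambda_0<\infty$ and $\max_{i\in\mathcal O}q_i\to0$, then $K$ is asymptotically Poisson with mean $\Lambda_0$.*

*(iv) If $\Lambda\to\infty$ and $\Lambda=o(N)$, then $K/\Lambda\to1$ in probability.*

*(v) If $\liminf\Lambda/N>0$, then ${\rm pr}(K\ge c'N)\to1$ for some $c'>0$.*

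Part (i) replaces Conditions A3 and A4 of Ren et al. (2017) by a necessary and sufficient condition, and removes the restriction to fixed $d$. The $v_k$ need not be eigenfunctions. In particular, Theorem 1 applies conditionally to any projection obtained from an independent sample, consistent or not, provided Condition 3 holds.

### 2·2. Minimax optimality and the separation threshold

In this subsection the true eigenpairs are used. For $\delta>0$, let $\Theta$ comprise all $\mu_0$, all sets $\mathcal O$ of size $m$, and all outlying means with $\|\theta_i\|^2\ge\delta$. A selection rule $\hat H$ returns $h$ indices. It may be randomized, and may use the entire curves, the error covariance, $m$ and $\delta$.

Let $q={\rm pr}(\chi^2_{d,\delta}\le R)$, where $\delta$ is the noncentrality parameter. Define an increasing function $\Psi$ by

$$\Psi(\delta)=\frac d2\{y^2-y+\log(1+y)\},\qquad \delta=dy(1+y),\quad y\ge0,$$

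and let $\delta^*$ solve $\Psi(\delta^*)=\log m$.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and the true eigenpairs are used.*

*(i) There are $c,C>0$, depending only on $\eta$, such that for every integer $k\ge0$, with $k_0=C\{(1+mq)/N\}^c(1+mq)$,*

$$\inf_\Theta{\rm pr}\{K(H_{\rm LTFS})\le k+k_0\}\ge{\rm pr}\{{\rm Bin}(m,q)\le k\}-CN^{-c},\tag{5}$$

$$\sup_{\hat H}\inf_\Theta{\rm pr}\{K(\hat H)\le k\}\le{\rm pr}\{{\rm Bin}(m,q)\le k+k_0\}+CN^{-c}.\tag{6}$$

*(ii) As $N\to\infty$, both $\inf_\Theta{\rm pr}\{K(H_{\rm LTFS})=0\}$ and $\sup_{\hat H}\inf_\Theta{\rm pr}\{K(\hat H)=0\}$ equal $(1-q)^m+o(1)$.*

*(iii) Let $m\to\infty$, with $d$ arbitrary, and fix $\gamma\in(0,1)$. Both quantities in (ii) tend to one if $\delta\ge(1+\gamma)\delta^*$, and to zero if $\delta\le(1-\gamma)\delta^*$.*

Thus $H_{\rm LTFS}$ attains the optimal probability of being clean even when its limit lies strictly between zero and one, without knowing $\mu_0$, $m$ or $\delta$. When $mq\to\infty$ and $mq=o(N)$, we have $k_0=o(mq)$, so it also minimizes the worst-case count to first order.

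The threshold satisfies $\delta^*\sim2\log m$ if $d=o(\log m)$, and $\delta^*\sim2(d\log m)^{1/2}$ if $d/\log m\to\infty$. Extra components therefore cost nothing to first order until their number is comparable with $\log m$.

### 2·3. The computed subset

Algorithm 1 of Ren et al. (2017), adapted from Rousseeuw & Van Driessen (2006), draws a random pair of observations and takes the $h$ points nearest to its mean. It then repeatedly replaces the current subset by the $h$ points nearest to the subset mean. Let $\tilde H$ be the best terminal subset from $T$ independent, uniformly drawn pairs.

**Theorem 3.** *Suppose that Conditions 1–3 hold and $d\le N^{2-\gamma}$ for some $\gamma>0$. Then Theorem 1 holds for $\tilde H$, with $e^{-cT}$ added to each error probability and with constants that also depend on $\gamma$.*

If $T\to\infty$, however slowly, the computed subset therefore satisfies Corollary 1 and, with the true eigenpairs, attains the limit in Theorem 2(ii). It need not be a global minimizer. Some restriction on $d$ is to be expected, since the analogous iteration for $k$-means stalls in very high dimensions (Lederman et al., 2026).

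### 2·4. Estimated eigenfunctions

Now let $\hat H_{\rm LTFS}$ minimize (2) computed with estimates $(\hat\lambda_k,\hat v_k)$ from the same sample. The quantities in (3) are defined from the limits $(\lambda_k,v_k)$. Condition 4 takes $d$ fixed and asks for estimation errors $o_p(1/\log N)$, which follows from Condition A2 of Ren et al. (2017). Condition 5 bounds the part of each shift that the projection does not see.

The required rate can be verified for a simple pilot estimator. Keep each curve that is within $L^2$ distance $(\log N)^{1/4}$ of more than half of the sample, and use the leading eigenpairs of the sample covariance of the kept curves.

**Theorem 4.** *(i) Under Conditions 1–5, Corollary 1 holds for $\hat H_{\rm LTFS}$. If $\Lambda=o(N)$, then $|(\hat H_{\rm LTFS}\triangle\mathcal B)\cap\mathcal O|=o_p(1+\Lambda)$.*

*(ii) Suppose that Conditions 1 and 2 hold, that $d$ and the error covariance are fixed, and that the leading true eigenvalues satisfy $\lambda_1>\cdots>\lambda_{d+1}$. Define $\Lambda$ from the first $d$ true eigenpairs. If $\Lambda\le N^{1-\gamma}$ for some $\gamma>0$, the pilot estimator satisfies Condition 4.*

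The least favourable shifts in Theorem 2 lie in the span of $v_1,\ldots,v_d$, and so satisfy Condition 5 when $C_0\ge\lambda_1$. For a covariance as in (ii), on the part of $\Theta$ where that condition holds, the fully data-driven subset therefore attains the optimal probability $(1-q)^m+o(1)$.

We do not treat growing $d$ with eigenfunctions estimated from the same sample. When $\Lambda$ is of order $N$, we determine the order of $K$ but not its leading constant.

## 3. Examples

First consider bounded magnitudes. Use the true eigenpairs, fix $d$, take $h=[N/2]+1$, and let $\mu_i=\mu_0+bv_1$ for $m=[N/5]$ curves. For a large enough constant $b$, Conditions A1–A4 of Ren et al. (2017) all hold. The $q_i$ are bounded away from zero, so by Corollary 1(v) the subset contains at least $c'N$ outliers with probability tending to one. Hence ${\rm pr}(K\ge N^{1/2})\to1$, contrary to their display (3) read as a bound on $K$. By Theorem 1(ii), the same failure occurs for any bounded magnitudes once $m\to\infty$.

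Next consider critical magnitudes. Use the first true eigenpair only, let $m\to\infty$, and give every outlier the standardized shift $R^{1/2}+z_m$, where $z_m$ is the upper $\Lambda_0/m$ standard normal quantile and $\Lambda_0>0$. Then $\Lambda\to\Lambda_0$ and the count is asymptotically Poisson. The subset is clean with limiting probability $e^{-\Lambda_0}$, which no rule can improve uniformly over shifts of at least this size.

## Appendix

### Conditions

*Condition 1.* The set $\mathcal O$ and the means $\mu_i\in L^2(\mathcal T)$ are nonrandom. The $\varepsilon_i$ are independent, identically distributed, centred Gaussian elements of $L^2(\mathcal T)$.

*Condition 2.* For a constant $\eta>0$, $m+\eta N\le h\le N-m-\eta N$.

*Condition 3.* The matrix $\Sigma$ is nonsingular, and the ratio of its extreme eigenvalues is at most $\kappa$.

*Condition 4.* The number $d$, the error law and the $(\lambda_k,v_k)$ do not depend on $N$, and $|\hat\lambda_k-\lambda_k|+\min_\pm\|\hat v_k\pm v_k\|=o_p(1/\log N)$ for $k\le d$.

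*Condition 5.* For a constant $C_0$ and all $i$, $\|\mu_i-\mu_0\|^2\le C_0(\log N+\|\theta_i\|^2)$.

Conditions 4 and 5 are used only in §2·4. Condition 5 is not imposed by Ren et al. (2017), but holds whenever the shifts are bounded in $L^2$.

### Notation and tools

Positive constants $c,C$ may change from line to line. They depend only on $\eta$ and $\kappa$, and on $C_1$, $M$ and $\gamma$ where these occur. We may assume that $N$ is large. "With high probability" means with probability at least $1-CN^{-c}$.

We use the following standard results.

- A nonzero polynomial $P$ of degree at most two in a Gaussian vector satisfies $\|P\|_r\le C_r\|P\|_2$ and ${\rm pr}(|P|\le u\|P\|_2)\le Cu^{1/2}$, with constants free of the dimension (Carbery & Wright, 2001).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- An empirical distribution function satisfies ${\rm pr}(\sup|G_n-G|>u)\le2e^{-2nu^2}$ (Massart, 1990).
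- The Gaussian concentration, symmetrization and contraction inequalities (Ledoux & Talagrand, 1991).

Rescale $A$ so that ${\rm tr}(\Sigma^2)=1$; this changes none of the subsets. Let $\sigma=\|\Sigma\|$ and $\tau={\rm tr}(\Sigma)$. Then $\sigma\le1$, $d\sigma^2\le\kappa^2$ and $1/\sigma\le\tau\le d^{1/2}$. Put

$$a_i=\|\theta_i\|^2,\quad b_i=(1+a_i)^{1/2},\quad \ell_i=\frac{a_i^2}{1+\sigma a_i},\quad U_i=\|Z_i\|^2-\tau,\quad a(H)=\sum_{i\in H}a_i.$$

We have $b_i^2\le2+\ell_i$, $E(U_i)=a_i$ and $2\le{\rm var}(U_i)\le4b_i^2$.

Let $\mathcal I$ be the complement of $\mathcal O$. Let $G$ and $G_n$ be the true and empirical distribution functions of $U_i$ for $i\in\mathcal I$. With $x_0=R-\tau$, we have $G(x_0)=\alpha=h/n\in[\eta,1-\eta]$.

As in the clustering analyses of Ndaoud (2022) and Abbe et al. (2022), we remove the diagonal of the Gram matrix. Put $W_{ij}=\langle Z_i,Z_j\rangle$ for $i\ne j$, $W_{ii}=0$, and

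$$f_i(J)=\frac2{h-1}\sum_{k\in J}W_{ik},\qquad Q=\Sigma+\frac1N\sum_k\frac{\theta_k\theta_k^{\rm T}}{b_k^2},\qquad w_i=b_i+\|Q^{1/2}\xi_i\|.$$

Since $\|Q\|\le2$ and ${\rm tr}(Q\Sigma)\le2$, Gaussian concentration gives

$${\rm pr}(w_i>b_i+2+u)\le e^{-u^2/4}\qquad(u\ge0).\tag{7}$$

For a constant $C_1\ge|x_0|+1$, define the events

$$E_i=\{U_i\le C_1w_i+b_i^2/8\},\qquad F_i(\beta)=\{|U_i-x_0|\le\beta(w_i+b_i^2)\}.$$

For nonrandom $\beta$ they depend only on $\xi_i$, and $F_i(\beta)\subset E_i$ when $\beta\le1/8$.

### Three lemmas

**Lemma 1.** *(a) We have $|x_0|\le C$ and $|G(x)-\alpha|\ge c\min(1,|x-x_0|)$. For any shift and any $x$, ${\rm pr}(|U_i-x|\le u)\le Cu^{1/2}$.*

*(b) We have $q_i\ge e^{-C(1+\ell_i)}$. If $u(1+\ell_i)\le c$, then ${\rm pr}(|U_i-x_0|\le u)\le Cu(1+\ell_i)q_i$.*

*(c) We have ${\rm pr}(E_i)\le Ce^{-c\ell_i}$.*

*(d) If $L\ge1$ and $\beta L^2\le c$, then ${\rm pr}\{F_i(\beta)\}\le C(\beta L^2q_i+e^{-2L})$.*

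*Proof.* The set $\{(z,x):\|z\|^2-\tau\le x\}$ is convex, so $\phi_i(x)=\log{\rm pr}(U_i\le x)$ is concave.

(a) Chebyshev's inequality bounds $|x_0|$ and provides $u_1\in[1,C]$ with $G(x_0+u_1)\ge1-\eta/2$. The chord of $\log G$ over $[x_0,x_0+u_1]$ has slope at least $c$. By concavity, so do the chords over $[x_0,x_0+u]$ and $[x_0-u,x_0]$ for $u\le1$. This gives the second assertion. The third is the Carbery–Wright inequality.

(b) By (a), there is a constant $u_0>0$ with $G(x_0-u_0)\ge\eta/2$. We claim that

$$\phi_i(x_0-u_0)\ge-C(1+\ell_i).\tag{8}$$

Choose $C_*\ge1$ so that any variable with mean $a_i-C_*b_i^2$ and variance at most $4b_i^2$ is below $x_0-u_0$ with probability at least $1/2$, whatever the value of $a_i$.

Suppose first that $\sigma b_i^2\le1/(2C_*)$, and put $s=C_*b_i^2/\tau\le1/2$. If the covariance of $\xi_i$ is changed to $(1-s)\Sigma$, then $U_i$ is such a variable. The likelihood ratio of the new law to the old has second moment $(1-s^2)^{-d/2}\le e^{ds^2}$. The Cauchy–Schwarz inequality gives ${\rm pr}(U_i\le x_0-u_0)\ge e^{-ds^2}/4$, and $ds^2\le Cb_i^4\le C(1+\ell_i)$.

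Otherwise $1+\sigma a_i\le C\sigma b_i^2$, and considering $a_i\le1$ and $a_i>1$ separately gives $a_i/\sigma\le C(1+\ell_i)$. For a symmetric set $D$,

$${\rm pr}(Z_i\in D)=e^{-\theta_i^{\rm T}\Sigma^{-1}\theta_i/2}E\{1_D(\xi_i)\cosh(\theta_i^{\rm T}\Sigma^{-1}\xi_i)\}\ge e^{-\kappa a_i/(2\sigma)}{\rm pr}(\xi_i\in D).$$

This proves (8), and hence the bound on $q_i$. Since $\phi_i\le0$, concavity and (8) bound its slope on $[x_0-u_0/2,\infty)$ by $C(1+\ell_i)$. The second assertion follows.

(c) In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_k$, we have for $s\ge0$

$$\log E\,e^{-s\|\theta+\xi\|^2}=-\frac12\sum_k\log(1+2s\sigma_k)-\sum_k\frac{s\theta_{(k)}^2}{1+2s\sigma_k},\tag{9}$$

where the $\theta_{(k)}$ are the coordinates of $\theta$. Hence $\log E\,e^{-s(U_i-a_i)}\le s^2(1+2\sigma a_i)$, and ${\rm pr}(U_i\le a_i/2)\le e^{-\ell_i/32}$. For $a_i\ge C$, the event $E_i\cap\{U_i>a_i/2\}$ forces $w_i\ge a_i/(4C_1)$. By (7) this has probability at most $e^{-ca_i^2}\le e^{-c\ell_i}$. For bounded $a_i$ the assertion is trivial.

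(d) If $\ell_i$ exceeds a large multiple of $L$, apply (c). Otherwise (7) gives $w_i+b_i^2\le CL$ outside an event of probability $e^{-2L}$, and we apply (b) with $u=C\beta L$. ∎

**Lemma 2.** *With high probability, the following hold for all $i,j$ and all $H$ of size $h$:*

$$\sum_k\frac{(U_k-a_k)^2+w_k^2}{b_k^2}\le CN,\qquad \sup|G_n-G|\le N^{-1/4},\tag{10}$$

$$|U_i|\le N^{1/2}b_i^2,\qquad |W_{ij}|\le N^{1/2}b_ib_j,\tag{11}$$

$$\sum_kW_{ik}^2/b_k^2\le CNw_i^2,\tag{12}$$

$$|f_i(\mathcal B\cap\mathcal I)|\le N^{-1/4}b_i\quad(i\in\mathcal O),\tag{13}$$

$$\eta\,a(H)/2-CN\le S(H)-(h-1)\tau\le2a(H)+CN.\tag{14}$$

*Proof.* The bounds (10) follow from the inequalities of Chebyshev and Massart. Sixth moments and a union bound give (11).

For (12), write $W_{ik}=\langle Z_i,\theta_k\rangle+\langle Z_i,\xi_k\rangle$. We have $\sum_k\langle Z_i,\theta_k\rangle^2/b_k^2\le N\|Q^{1/2}Z_i\|^2$. Given $Z_i$, the sum $\sum_{k\ne i}\langle Z_i,\xi_k\rangle^2$ is distributed as $\|\Sigma^{1/2}Z_i\|^2\chi^2_{N-1}$. It is therefore at most $2N\|Q^{1/2}Z_i\|^2$, except with probability $e^{-cN}$. Finally, $\|Q^{1/2}Z_i\|^2\le2w_i^2$.

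For (13), condition on $Z_i$. The terms $1(U_k\le x_0)\langle Z_i,\xi_k\rangle$, $k\in\mathcal I$, are independent and symmetric. Expanding the eighth power gives

$$E\{f_i(\mathcal B\cap\mathcal I)^8\}\le CN^{-4}E\|\Sigma^{1/2}Z_i\|^8\le CN^{-4}b_i^8,$$

and a union bound applies.

For (14), use the identity

$$S(H)=(h-1)\tau+\frac{h-1}h\sum_{i\in H}U_i-\frac1h\sum_{i,j\in H}W_{ij}.\tag{15}$$

Replacing each term by its expectation gives $(h-1)\tau+a(H)-\|\sum_H\theta_i\|^2/h$. This lies between $(h-1)\tau+\eta a(H)$ and $(h-1)\tau+a(H)$, because $\|\sum_H\theta_i\|^2\le m\,a(H)$.

The variables $V_{ij}=(W_{ij}-EW_{ij})/(b_i^2+b_j^2)^{1/2}$ have bounded fourth moments and are independent for disjoint pairs. By Chebyshev's inequality, $\sum V_{ij}^2\le CN^2$ with probability at least $1-C/N$. Together with (10) and the Cauchy–Schwarz inequality, this bounds the replacement error by $C[N\{h+a(H)\}]^{1/2}\le\eta a(H)/2+CN$ for all $H$. ∎

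The next lemma shows that a ball whose centre is nearly the mean of the good points inside it must be centred near the origin.

**Lemma 3.** *Let $d\le N^{1/2}$ and fix $M\ge1$. With high probability the following holds for all $J\subset\mathcal I$, $|x|\le M$, $\|z\|\le M$ and $\nu\ge N^{-1/4}$. If $y_i=x-U_i+2\langle\xi_i,z\rangle$ and*

$$\big||J|-h\big|+\Big|\sum_{i\in J}\langle\xi_i,z\rangle-h\|z\|^2\Big|+\Big\{\sum_{i\in\mathcal I}(y_i)_+-\sum_{i\in J}y_i\Big\}\le\nu N,\tag{16}$$

*then $\|z\|^2\le C\nu$.*

*Proof.* We may assume that $\nu$ is small. For an independent $\xi\sim N(0,\Sigma)$, let $y=x+\tau+\|z\|^2-\|\xi-z\|^2$ and $\Phi(x,z)=E(y_+)$. Apply symmetrization, and contraction with the maps $s\mapsto(s-U_i)_+-(-U_i)_+$. This gives

$$E\sup_{|x|\le M+1,\ \|z\|\le2M}\Big|\frac1n\sum_{i\in\mathcal I}(y_i)_+-\Phi(x,z)\Big|\le C\Big(\frac{1+\tau}N\Big)^{1/2}\le CN^{-3/8}.$$

With high probability the supremum is at most $N^{-1/4}$. At any other parameter value, the sum of the positive parts over $\mathcal I$ is at least the plain sum over $J$. So (16) implies, for $|x'-x|\le1$ and $1\le\varrho\le2$,

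$$\Phi(x',\varrho z)\ge\Phi(x,z)+\alpha(x'-x)+2\alpha(\varrho-1)\|z\|^2-C\nu.\tag{17}$$

Taking $\varrho=1$ and $x'=x+u$ gives ${\rm pr}(y>-u)\ge\alpha-C\nu/u$. By Lemma 1(a), applied with shift $-z$, we can fix a constant $u\in(0,1)$ such that ${\rm pr}(y>u)\ge\eta/2$ for all small $\nu$.

Now take $\varrho=(1+s)^{1/2}$ and $x'=x-s\|z\|^2$, where $0<s\le M^{-2}$. By (9), $\|\xi-\varrho z\|^2$ is distributed as $\|\xi-z\|^2+Y$, where $Y\ge0$ is independent of $\xi$. Here $Y$ is a weighted sum of noncentral chi-squared variables with zero degrees of freedom (Siegel, 1979), with

$$E(Y)=s\|z\|^2\le1,\qquad {\rm var}(Y)=4s\,z^{\rm T}\Sigma z\le4E(Y).$$

Thus $E(Y^2)\le5E(Y)$, so $E\{Y1(Y\le10)\}\ge E(Y)/2$ and $E\min(u,Y)\ge uE(Y)/20$. Consequently

$$\Phi(x,z)-\Phi(x',\varrho z)=E\min(y_+,Y)\ge\eta us\|z\|^2/40.$$

By (17), the left side is at most $\alpha(\varrho-1)^2\|z\|^2+C\nu\le s^2\|z\|^2+C\nu$. Choose $s=\min(M^{-2},\eta u/80)$. ∎

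### Stable subsets

Fix $M,\gamma>0$. Call a subset $H$ of size $h$ *stable* if $a(H)\le MN$ and, for some $x$,

$$U_i-f_i(H)\le x+N^{-\gamma}b_i^2\quad(i\in H),\qquad U_i-f_i(H)\ge x-N^{-\gamma}b_i^2\quad(i\notin H).\tag{18}$$

**Proposition 1.** *For a suitable $C_1$, with high probability every stable $H$ has the following properties, where $\beta=C[\{1+K(H)\}/N]^c$:*

*(P1) $E_i$ occurs for every $i\in H$;*

*(P2) $|(H\triangle\mathcal B)\cap\mathcal I|\le\beta N$;*

*(P3) $F_i(\beta)$ occurs for every $i\in(H\triangle\mathcal B)\cap\mathcal O$.*

*Proof.* Work on the event of Lemma 2, and write $K=K(H)$ and $J=H\cap\mathcal I$.

*Step 1: the influence of the retained outliers.* By (12), for every index set $D$,

$$\frac2{h-1}\sum_{k\in D}|W_{ik}|\le Cw_i\Big(\frac1N\sum_{k\in D}b_k^2\Big)^{1/2}.\tag{19}$$

In particular $|f_i(H)|\le Cw_i$. Both $J$ and $\mathcal I\setminus J$ have at least $\eta N$ members. Averaging (18) over each and using (10) gives $|x|\le C$. Then (18) gives (P1) for a large enough $C_1$, which we now fix.

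By Lemma 1(c), the independent variables $b_i^41(E_i)$ have bounded second moments, so their sum is at most $CN$ with high probability. Hence $\sum_{H\cap\mathcal O}b_k^2\le C(NK)^{1/2}$. By (19),

$$|f_i(H)-f_i(J)|\le C\nu w_i,\qquad \nu=(K/N)^{1/4}+N^{-\gamma}+N^{-1/8}.\tag{20}$$

*Step 2: the centre.* We show that

$$\sum_{i\in\mathcal I}|f_i(H)|\le C\nu^{1/2}N.\tag{21}$$

By (10) and (20), it suffices to prove this for $f_i(J)$. Let $W_{\mathcal I}=(W_{ij})_{i,j\in\mathcal I}$.

Suppose that $d>N^{1/2}$. In ${\rm tr}(W_{\mathcal I}^4)$, a term with four distinct indices has mean ${\rm tr}(\Sigma^4)\le\kappa^2/d$, and the other $O(N^3)$ terms have bounded means. So $E\,{\rm tr}(W_{\mathcal I}^4)\le CN^{7/2}$, and $\|W_{\mathcal I}\|\le N^{15/16}$ with high probability. Then $\sum_{\mathcal I}|f_i(J)|\le CN^{15/16}\le C\nu^{1/2}N$.

Suppose instead that $d\le N^{1/2}$, and put $z=\sum_J\xi_k/(h-1)$. By (11), $\|\xi_i\|^2\le2N^{1/2}$ on $\mathcal I$. By (10) and (12), $W_{\mathcal I}$ has Frobenius norm at most $CN$. The Gram matrix of $(\xi_i)_{i\in\mathcal I}$ therefore has operator norm at most $CN$. It follows that

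$$\|z\|\le C,\qquad \sum_{i\in\mathcal I}|\langle\xi_i,z\rangle|\le CN\|z\|,\qquad |f_i(J)-2\langle\xi_i,z\rangle|\le CN^{-1/2}\quad(i\in\mathcal I).$$

By (18) and (20), $y_i\ge-C\nu w_i$ on $J$ and $y_i\le C\nu w_i$ on $\mathcal I\setminus J$. Also $h-|J|=K$ and $\sum_J\langle\xi_i,z\rangle=(h-1)\|z\|^2$. Thus (16) holds with $C\nu$ in place of $\nu$. Lemma 3 gives $\|z\|\le C\nu^{1/2}$, and (21) follows.

*Step 3: the radius.* Let $J_x=\{i\in\mathcal I:U_i\le x\}$. By (18), each $i\in J\triangle J_x$ has $|U_i-x|\le|f_i(H)|+N^{-\gamma}$. Split these indices according to whether $|U_i-x|\le u$. Lemma 1(a), (10) and (21) give

$$|J\triangle J_x|\le CN(u^{1/2}+N^{-1/4}+\nu^{1/2}/u)\le C\nu^{1/6}N$$

on taking $u=\nu^{1/3}$. Since $|J|=h-K$, we obtain $|G(x)-\alpha|\le C\nu^{1/6}$. Then (10) and Lemma 1(a) give

$$|J\triangle(\mathcal B\cap\mathcal I)|\le C\nu^{1/6}N,\qquad |x-x_0|\le C\nu^{1/6}.$$

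The first bound is (P2). With (13), (19) and (20), it gives $|f_i(H)|\le C\nu^{1/12}w_i$ for $i\in\mathcal O$. Substituting this and the second bound in (18) proves (P3). ∎

### Proofs of Theorem 1 and Corollary 1

We first check that $H=H_{\rm LTFS}$ is stable. Comparison with a clean subset in (14) gives $a(H)\le CN$. Next, no single exchange can lower $S$; this is the necessary condition used by Hawkins (1994). By (15), for $i\in H$ and $j\notin H$,

$$U_i-f_i(H)\le U_j-f_j(H)+2W_{ij}/(h-1).$$

By (11), the last term is at most $N^{-1/4}(b_i^2+b_j^2)$. So (18) holds with $\gamma=1/4$ and $x=\max_{i\in H}\{U_i-f_i(H)-N^{-1/4}b_i^2\}$. The rest of the proof uses only (P1)–(P3).

We need one elementary bound. Suppose that $Y$ is a sum of independent indicators with $E(Y)\le Cp^{2c}y$, where $y\ge Np$, $C\ge1$ and $c\le1$. The inequalities of Markov and Chebyshev give

$${\rm pr}(Y>2Cp^cy)\le\min\{p^c,(Np)^{-1}\}\le N^{-c/2}.\tag{22}$$

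(i) If $p$ exceeds a fixed positive constant, (4) is trivial, so let $p$ be small. Lemma 1(b), (c) and Jensen's inequality give

$$\sum_{i\in\mathcal O}{\rm pr}(E_i)\le C\sum_{i\in\mathcal O}q_i^c\le CNp^c.$$

By (P1) and (22), with high probability $K(H)\le CNp^c$, and hence $\beta\le\beta_0$ for a nonrandom $\beta_0=Cp^c$. Lemma 1(d), with $L=\log(1/p)$, gives

$$\sum_{i\in\mathcal O}{\rm pr}\{F_i(\beta_0)\}\le C(\beta_0L^2\Lambda+Np^2)\le Cp^c(1+\Lambda).$$

Now (P3) and (22) give the first bound in (4). Adding (P2) gives the second.

(ii) We may assume that $\Lambda\ge1$. Except with probability $4/\Lambda$, we have $K(\mathcal B)\ge\Lambda/2$. If $p$ is below a small constant $p_1$, part (i) then gives $K(H)\ge\Lambda/4$.

If $p\ge p_1$, then $\Lambda\ge p_1N/2$. In Lemma 1(d), choose $L$ large and then $\beta_1$ small so that ${\rm pr}\{F_i(\beta_1)\}\le p_1/16$ for all $i$. With probability at least $1-C/N$, at most $p_1N/8\le\Lambda/4$ of these events occur. If $\beta\le\beta_1$, then (P3) gives $K(H)\ge\Lambda/4$. If $\beta>\beta_1$, the definition of $\beta$ gives $K(H)\ge cN\ge c\Lambda$. This proves Theorem 1.

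For the corollary, if $\Lambda$ is bounded then $K=K(\mathcal B)$ with probability tending to one. Also $1-\Lambda\le{\rm pr}\{K(\mathcal B)=0\}\le e^{-\Lambda}$. If $\Lambda\to\infty$, Theorem 1(ii) gives $K\to\infty$ in probability. Passing to subsequences proves (i) and (ii). Parts (iii) and (iv) follow from (4), with the Poisson limit theorem and Chebyshev's inequality applied to $K(\mathcal B)$. Part (v) follows from Theorem 1(ii). ∎

### Proof of Theorem 2

Noncentral chi-squared laws increase stochastically with the noncentrality, so $q_i\le q$ on $\Theta$. Thus (5) follows from (4).

For (6), we adapt the Bayes argument used for exact support recovery by Gao & Stoev (2020) and Butucea et al. (2023). Use the scaling $\Sigma=I_d$. Take $\mu_0=0$ and draw $\mathcal O$ uniformly among sets of size $m$. For $i\in\mathcal O$, draw the $\theta_i$ independently and uniformly on the sphere of radius $\delta^{1/2}$, and set $\mu_i=\sum_{k\le d}\lambda_k^{1/2}\theta_{ik}v_k$.

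The parts of the curves orthogonal to $v_1,\ldots,v_d$ are independent of $(\mathcal O,Z_1,\ldots,Z_N)$. The posterior probability of $\mathcal O$ is therefore proportional to $\prod_{i\in\mathcal O}g_i$, where $g_i=E_\theta\cosh\langle\theta,Z_i\rangle$ increases with $\|Z_i\|$.

Replacing $i\in H$ by $j\notin H$ changes the posterior probability of $K(H)\le k$ by a positive multiple of

$$(g_i-g_j)\sum_D\prod_{l\in D}g_l.$$

Here $D$ ranges over sets of $m-1$ indices, excluding $i$ and $j$, with $|D\cap H|=k$. The set $H^\circ$ of the $h$ smallest $\|Z_i\|$ therefore maximizes this probability for every $k$. So the left side of (6) is at most the prior average of ${\rm pr}\{K(H^\circ)\le k\}$.

Fix a configuration in the support of the prior, so that $\Lambda=mq$. In the scaling ${\rm tr}(\Sigma^2)=1$, let $x$ be the $h$th smallest $U_i$. Then $G_n(x)=\alpha-K(H^\circ)/n\in[\eta,1-\eta]$. By (10), Chebyshev's inequality and Lemma 1(a), we have $|x|\le C$ and

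$$|G(x)-\alpha|+|x-x_0|\le C\{K(H^\circ)/N+N^{-1/4}\}.$$

Thus $H^\circ$ satisfies (P1)–(P3), and hence both parts of Theorem 1. The first part gives (6).

For (ii), pass to subsequences. If $mq$ is bounded, then eventually $k_0<1$, and (5) and (6) apply with $k=0$. If $mq\to\infty$, Theorem 1(ii) for $H^\circ$ shows that all the quantities tend to zero.

For (iii), take $\Sigma=I_d$ again. We show that, uniformly in $d$ and $\delta$,

$$\log q=-\Psi(\delta)+O\{1+\Psi(\delta)^{1/2}\}.\tag{23}$$

We have $dy^2/4\le\Psi\le dy^2/2$ and $|R-d|\le Cd^{1/2}$. Also $R\ge cd$, since ${\rm pr}(\chi^2_d\le sd)\le(es)^{d/2}$.

Let $Z\sim N(\theta,I_d)$ with $\|\theta\|^2=\delta$. By (9), $E\exp\{-y(\|Z\|^2-d)/2\}=e^{-\Psi}$. Markov's inequality gives the upper bound in (23).

Under the corresponding tilted law, $Z\sim N\{\theta/(1+y),I_d/(1+y)\}$. Then $\|Z\|^2$ has mean $d$ and variance at most $4d$, while $\langle Z,\theta\rangle$ has mean and variance $dy$. The set

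$$D=\{z:|\|z\|^2-d|\le4d^{1/2},\ \langle z,\theta\rangle\le2dy+1\}$$

has tilted probability at least $1/2$, so ${\rm pr}(Z\in D)\ge\exp(-\Psi-2yd^{1/2})/2$.

Put $\varrho^2=\min\{1,R/(d+4d^{1/2})\}$. Then $\varrho\ge c$, $1-\varrho\le Cd^{-1/2}$ and $q\ge{\rm pr}(Z\in\varrho D)$. On $D$, the substitution $z\mapsto\varrho z$ changes the logarithm of the density, including the Jacobian, by

$$d\log\varrho+(1-\varrho^2)\|z\|^2/2-(1-\varrho)\langle z,\theta\rangle\ge-C(1+yd^{1/2}),$$

because $\log\varrho+(1-\varrho^2)/2=O\{(1-\varrho)^2\}$. This proves (23).

Finally, $\Psi(0)=0$ and $\Psi'(\delta)=y/\{2(1+y)\}$, so $\Psi$ is convex. Hence $\Psi(\delta)\ge(1+\gamma)\log m$ in the first case of (iii), and $\Psi(\delta)\le(1-\gamma)\log m$ in the second. By (23), $mq\to0$ and $mq\to\infty$ respectively. ∎

### Proof of Theorem 3

It suffices to show that $\tilde H$ is stable. Work on the event of Lemma 2. By (10), at least half of the indices in $\mathcal I$ have $w_k\le C$. Except with probability $e^{-cT}$, some starting pair $\{k,l\}$ consists of two such indices.

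Up to a term free of $i$, the squared distance from $Z_i$ to $(Z_k+Z_l)/2$ is

$$U_i-W_{ik}-W_{il}-\|Z_i\|^21(i\in\{k,l\}).$$

Compare the set $H_1$ of the $h$ nearest points with a clean set $H'$ of size $h$ containing $k$ and $l$. By (10) and (12),

$$a(H_1)-C[N\{h+a(H_1)\}]^{1/2}\le\sum_{i\in H_1}(U_i-W_{ik}-W_{il})\le\sum_{i\in H'}(U_i-W_{ik}-W_{il})\le CN.$$

So $a(H_1)\le CN$. The iterations do not increase $S$, so $S(\tilde H)\le S(H_1)$, and (14) gives $a(\tilde H)\le CN$.

The set $H=\tilde H$ consists of the $h$ points nearest to its mean, and

$$\|Z_i-\bar Z_H\|^2=\tau+\|\bar Z_H\|^2+U_i-f_i(H)+h^{-1}\{f_i(H)-2(\tau+U_i)1(i\in H)\}.$$

By (11) and $\tau\le N^{1-\gamma/2}$, the last term is at most $C(N^{-1/2}+N^{-\gamma/2})b_i^2$ in absolute value. Thus (18) holds with exponent $\min(\gamma,1)/4$. ∎

### Proof of Theorem 4

Constants may now depend on $C_0$ and on the fixed quantities in Condition 4. Inequalities involving the data hold with probability tending to one.

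(i) Change the signs of the $\hat v_k$ if necessary, and put $\hat Z_i=\hat A(X_i-\mu_0)$. Choose a nonrandom $u=u_N\ge N^{-1/8}$ with $u^2\log N\to0$ and $\|\hat A-A\|\le u^2$. We have $\max_i\|\varepsilon_i\|^2\le C\log N$ and $\sum_i\|\varepsilon_i\|^2\le CN$. Condition 5 and $\|\theta_i\|\le\|Z_i\|+C\|\varepsilon_i\|$ then give

$$\|\hat Z_i-Z_i\|\le u(1+\|Z_i\|)\quad(i=1,\ldots,N),\qquad \sum_{i\in\mathcal I}\|\hat Z_i-Z_i\|^2\le CNu^4.\tag{24}$$

Write $H=\hat H_{\rm LTFS}$ and $J=H\cap\mathcal I$, and let $z$ be the mean of the $\hat Z_i$ over $H$. For some $r$, we have $\|\hat Z_i-z\|\le r$ on $H$ and $\|\hat Z_i-z\|\ge r$ off $H$. Comparison with a clean subset gives $\sum_H\|\hat Z_i-z\|^2\le\sum_{\mathcal I}\|\hat Z_i\|^2\le CN$. Since $|J|\ge\eta N$, this implies $\|z\|\le C$. Since $|\mathcal I\setminus J|\ge\eta N$, also $r\le C$. By (24), $\|Z_i\|\le C$ on $H$, so (P1) holds.

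Take $x=r^2-\tau-\|z\|^2$ in Lemma 3, so that $y_i=r^2-\|\xi_i-z\|^2$. By (24),

$$\sum_{i\in\mathcal I}\big|y_i-(r^2-\|\hat Z_i-z\|^2)\big|\le CNu^2,\qquad \Big\|\sum_{i\in J}\xi_i-hz\Big\|\le C\{K(H)+Nu^2\}.$$

Thus (16) holds with $\nu=C\{K(H)/N+u^2\}$, and $\|z\|\le C\nu^{1/2}$.

With $x_1=r^2-\tau$, (24) now gives $U_i\le x_1+C\nu^{1/2}$ on $H$ and $U_i\ge x_1-C\nu^{1/2}$ off $H$. Counting the members of $J$ and using (10),

$$G(x_1-C\nu^{1/2})-C\nu\le\alpha\le G(x_1+C\nu^{1/2})+C\nu.$$

By Lemma 1(a), $|x_1-x_0|\le C\nu^{1/2}$. Therefore

$$|U_i-x_0|\le C[\{K(H)/N\}^{1/2}+u]\qquad(i\in H\triangle\mathcal B).\tag{25}$$

Suppose that $\Lambda=o(N)$. As in Theorem 1, (P1) gives $K(H)\le CNp^c$, so the right side of (25) is at most $\beta_0=C(p^c+u)$. With $L=\log(1/p)\le\log N$, we have $\beta_0L^{1/2}\to0$.

If $a_i$ exceeds a large multiple of $L$, Lemma 1(c) gives ${\rm pr}(|U_i-x_0|\le\beta_0)\le Cp^2$. Otherwise, dilate the ball $\{\|\cdot\|^2\le R\}$ by the factors $(1\pm\beta_0/R)^{1/2}$. Since $d$ and $\Sigma$ are fixed and $c\le R\le C$, the density of $Z_i$ and the Jacobian change by a factor $\exp\{O(\beta_0b_i)\}$. Hence ${\rm pr}(|U_i-x_0|\le\beta_0)\le C\beta_0L^{1/2}q_i$.

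These probabilities sum over $\mathcal O$ to $o(1+\Lambda)$, and Markov's inequality proves the stated approximation. If $\liminf\Lambda/N>0$, the argument for $p\ge p_1$ in Theorem 1(ii) applies with (25) in place of (P3), and gives $K(H)\ge c'N$. Corollary 1 follows from these two facts by passing to subsequences.

(ii) Put $r_N=(\log N)^{1/4}$, let $D$ index the kept curves, and let $\mathcal I_0=\{i\in\mathcal I:\|\varepsilon_i\|\le r_N/2\}$. Gaussian concentration gives

$$E\{(1+\|\varepsilon_i\|^2)1(\|\varepsilon_i\|>r_N/2)\}\le Ce^{-cr_N^2}.$$

Since $n\ge(1/2+\eta)N$, we have $|\mathcal I_0|>N/2$. Thus $\mathcal I_0\subset D$. Every kept curve is within $r_N$ of a member of $\mathcal I_0$, and so within $2r_N$ of $\mu_0$.

A kept outlier has either $\|\varepsilon_i\|>r_N$ or $\|\mu_i-\mu_0\|\le3r_N$. In the second case $\ell_i\le a_i/\sigma\le Cr_N^2$, so $q_i\ge e^{-Cr_N^2}$ by Lemma 1(b). There are at most $\Lambda e^{Cr_N^2}\le N^{1-\gamma/2}$ such outliers. Consequently

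$$\frac1N\sum_{i\in D\triangle\mathcal I}(1+\|X_i-\mu_0\|^2)=O_p(e^{-cr_N^2}).$$

The sample covariance over $\mathcal I$ has error $O_p(N^{-1/2})$ in operator norm. That over $D$ therefore has error $O_p(e^{-cr_N^2})=o_p(1/\log N)$. Eigenvalue errors are at most this norm, and sign-adjusted eigenfunction errors are at most a constant times this norm divided by the adjacent eigenvalue gap (Bosq, 2000, Lemmas 4.2 and 4.3). Condition 4 follows. ∎
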